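# Efficient Causal Inference under Additive Interference Without a Rate Condition on the Spillover Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratkovic (2020) states that an average partial effect can be estimated efficiently under learned interference if all nuisance components have a finite-dimensional representation and are estimated at rate $n^{-1/4}$. We remove the finite-dimensional representation, and we show that the spillover weights need only be estimated consistently. We assume bounded data, conditionally independent treatment–error pairs, and additive spillovers with bounded row and column sums. Moments conditional on the covariates must still be fitted at rate $o(n^{-1/4})$, subject to a complexity bound. Our main tool is a randomized coding of the training sample. When the treatment means are known, the code is exactly independent of the held-out treatments, whatever the unknown network. Any consistent learner of the weights trained on the code gives efficient inference. If the weights are approximated by one of $e^H$ known candidates, $H=o(n)$ suffices when the candidates lie on a known graph of bounded degree, and this condition is sharp. Without such a graph, a second construction requires only $H=o(n^{3/4})$.

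**Key Words:** average partial effect, interference, sample splitting, semiparametric efficiency

## 1 Introduction

Spillovers can inflate the variance of a direct effect estimate (Sävje, Aronow and Hudgens, 2021; Li and Wager, 2022). A researcher who knew who affects whom could subtract them from the outcome. Usually that pattern must be learned from the data used for inference, and the question is how well it must be learned.

Proposition 1 of Ratkovic (2020) gives one answer. It claims efficiency when a control vector of fixed dimension captures all nuisance components and each component, including the interference bandwidths, converges at rate $n^{-1/4}$. Least squares over $e^H$ candidates guarantees an error of order $\sqrt{H/n}$, so that rate corresponds to $H=o(\sqrt n)$.

We make three contributions, in a model with additive spillovers and bounded, conditionally independent treatment–error pairs.

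1. We construct a training sample that is informative about the spillovers and, when treatment means are known, independent of the held-out treatments. The construction does not use the true network.
2. We prove that any consistent spillover learner trained on this sample yields an efficient estimate and valid standard errors. Moments conditional on the covariates must still meet a rate and a complexity condition.
3. We verify consistency for $H=o(n)$ when the candidates lie on a known bounded-degree graph. A second learner covers $H=o(n^{3/4})$ without that graph. Two lower bounds show that neither $o(n)$ nor the remaining $o(n^{-1/4})$ condition can be relaxed in general.

We set up the problem and review earlier work before presenting the method. We then apply it to Ratkovic's kernel model. Proofs are in the appendices.

## 2 Preliminaries

We observe outcomes $y_i$, treatments $t_i$ and a covariate matrix $\mathbf X$ for $n$ units. All statements are conditional on $\mathbf X$. Every quantity may therefore depend on all units' covariates, and on $n$.

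### 2.1 The Model and the Estimand

Let $\phi(t)\in\mathbb R^q$ be a known vector of basis functions whose first coordinate is $t$, with $q$ fixed. Put
$$m_i=E\phi(t_i),\qquad w_i=\phi(t_i)-m_i,\qquad \Sigma_i=\operatorname{Var}(w_i),$$
and let $v_i=t_i-Et_i$ and $\sigma_i^2=Ev_i^2$. The model is
$$y_i=\mu_i+\tau_iv_i+\sum_{j\ne i}W_{ij}^\top w_j+e_i,\qquad Ee_i=Ev_ie_i=0, \tag{1}$$
where the pairs $\xi_i=(t_i,e_i)$ are independent. The *spillover weights* $W_{ij}\in\mathbb R^q$ are unknown and may all be nonzero. The *moments* are $\eta_i=(\mu_i,\tau_i,m_i,\Sigma_i)$.

Here $\tau_i=\operatorname{Cov}(y_i,t_i)/\operatorname{Var}(t_i)$. The estimand is the average partial effect
$$\theta=\frac1n\sum_i\tau_i .$$
Under Ratkovic's causal assumptions it is an average direct effect. His interference terms are weighted sums of functions of other units' covariates and treatments, so they have the form in (1).

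### 2.2 The Efficiency Benchmark

Let $\alpha_i=v_i/\sigma_i^2$. The oracle estimate and its scaled variance are
$$\tilde\theta=\frac1n\sum_i(\tau_i+\alpha_ie_i),\qquad V=\frac1n\sum_iE\alpha_i^2e_i^2 .$$
The oracle uses the efficient influence function from the problem without interference (Hines, Diaz-Ordaz and Vansteelandt, 2021; Graham and Pinto, 2022).

When effect heterogeneity is unrestricted, $V$ is the information bound even if $W$ is known. To see this, tilt the law of each $\xi_i$ by $1+h\alpha_ie_i$ and hold the outcome equation fixed. At $h=0$ the information is $nV$ and $d\theta/dh=V$, so the Cramér–Rao bound is $V/n$. We call $\hat\theta$ *efficient* if $\sqrt n(\hat\theta-\tilde\theta)\to_p0$.

### 2.3 Notation

All bounds use one known number $B\ge2$. It may be constant or grow as $n^{o(1)}$. We write $a_n=\bar o(b_n)$ if $B^Ka_n/b_n\to0$ for every fixed $K$. **For constant $B$ this is the usual $o(b_n)$.** The letter $C$ denotes quantities bounded by $KB^K$, with $K$ not depending on $n$.

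We write $|\cdot|$ for the Euclidean norm. For vectors, $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$, and for arrays, $\|A\|_n^2=n^{-1}\sum_{i,j}|A_{ij}|^2$.

An array is *admissible* if its diagonal is zero and every row and column sum of $(|A_{ij}|)$ is at most $B$. A moment vector is *admissible* if $|\mu_i|,|\tau_i|,|m_i|\le B$ and $B^{-1}I\preceq\Sigma_i\preceq B^2I$. All fits are taken to be admissible.

## 3 The Limits of Sample Splitting and Existing Work

### 3.1 Training Outcomes Reveal Held-Out Treatments

Double machine learning relies on independence between the training and inference splits (Chernozhukov et al., 2018). Ratkovic (2020, Appendix B.3) uses the same argument to discard cross terms. Under interference, that step does not follow from splitting and rates alone.

For example, place the units on a circle and let $y_i=(t_{i-1}+t_{i+1})/2+e_i$, where all $t_i,e_i$ are independent fair signs. Then $\mu=0$. Split the units at random into thirds $S_0,S_1,S_2$ and take
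$$\hat\mu_i=n^{-1/3}y_{i-1}\mathbf 1\{i-1\in S_1\}.$$
This fit uses only $S_1$ and has uniform error $o(n^{-1/4})$. Yet
$$\frac1{|S_2|}\sum_{i\in S_2}t_i(\hat\mu_i-\mu_i)=n^{-1/3}\{1/6+o_p(1)\},$$
which is of larger order than $n^{-1/2}$.

### 3.2 Existing Remedies

One remedy deletes training units that depend on the inference split. Emmenegger et al. (2025) do so with a known network, known spillover features and dependency degree $o(n^{1/4})$. Yu, Zhao and Liu (2026) use neighborhood exclusion to obtain unbiased estimates. These are the closest precedents for our independence result. They require knowing which units cannot affect one another, whereas a Gaussian proximity kernel links every pair.

A second remedy restricts the learner. Cao and Leung (2025) assume mixing and require the fit to move by $o(n^{-1/2})$ when a neighborhood is resampled. Balkus, Laith and Hejazi (2026) and Gradina (2026) study how to form folds from correlated units. Huber, Kueck and Mattes (2026) learn exposure mappings on an observed network under high-level conditions.

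We restrict attention to additive spillovers, which these works generally do not. In exchange, we need neither the true network, nor stability of the spillover learner, nor a rate for it. To our knowledge, no earlier efficiency result has this combination.

## 4 The Proposed Method

### 4.1 The Estimation Strategy

Assign the units independently to $S_0,S_1,S_2$ with probabilities $\kappa,\kappa,1-2\kappa$, and let $n_2=|S_2|$. The use of three splits follows Ratkovic, although their roles differ here.

**First, fit the moments.** Fit $(\hat m,\hat\Sigma)$ from the covariates and the treatments in $S_0$. Fit $(\hat\mu,\hat\tau)$ from any part of the data. Let $\hat w_i=\phi(t_i)-\hat m_i$, let $\hat v_i$ be its first coordinate, and let $\hat\alpha_i=\hat v_i/(\hat\Sigma_i)_{11}$.

**Second, fit the weights** $\hat W$ as in Section 4.2.

**Third, estimate the effect.** For $i\in S_2$, put
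$$\hat e_i=y_i-\hat\mu_i-\hat\tau_i\hat v_i-\sum_{j\in S_2}\hat W_{ij}^\top\hat w_j,$$
and report
$$\hat\theta=\frac1{n_2}\sum_{i\in S_2}(\hat\tau_i+\hat\alpha_i\hat e_i),\qquad \hat V=\frac1{n_2}\sum_{i\in S_2}\hat\alpha_i^2\hat e_i^2 .$$

### 4.2 Learning the Interference

**Coded fits.** For some or all $a\in S_1$, choose a partner $k(a)\ne a$ and a coordinate $l(a)$. These choices may use the covariates, the split and external randomness. No unit may be a partner more than $B$ times. With $M=160B^4$, draw coins $Z_a\in\{-1,1\}$, independently given the data, with
$$E(Z_a\mid\text{data})=y_{k(a)}\,\hat w_{a,l(a)}/M. \tag{2}$$
A *coded fit* is any admissible $\hat W$ computed from the coins, the choices $(k(a),l(a))$, the covariates, the split and the treatments in $S_0$. It may be randomized.

If $\hat m=m$, then $MZ_a$ has mean $(\Sigma_aW_{k(a)a})_{l(a)}$. The coins therefore carry information about $W$.

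They carry none about $S_2$. The expectation of a product of $r$ coins involves $r$ distinct centered treatment terms and $r$ additive outcomes. A term survives only if each outcome contributes one of those $r$ treatments. No outcome is then left to contribute a variable from $S_2$. Lemma 1 proves this and bounds the effect of estimating $m$.

**Tempered fits.** Given a finite set $\mathcal W$ of admissible arrays and $\lambda>0$, a *tempered fit* is a single draw $\hat W=A\in\mathcal W$ with probability proportional to $e^{-\lambda L(A)}$, where
$$L(A)=\sum_{k=1}^n\Big(y_k-\sum_{a\in S_1}A_{ka}^\top\hat w_a\Big)^2 .$$

Both devices have roots in data privacy. Unbiased one-bit coding is a form of randomized response (Warner, 1965; Duchi, Jordan and Wainwright, 2018). The tempered draw is the exponential mechanism (McSherry and Talwar, 2007), and Dwork et al. (2015) use such randomization to permit data reuse. What we add is the exact cancellation under additive interference and its use for efficient estimation.

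### 4.3 Assumptions and Main Result

**Assumption 1 (Model).** Equation (1) holds with independent $\xi_i$. The true $\eta$ and $W$ are admissible, $|\phi(t_i)|\le B$, $|e_i|\le B$, and $V\ge1/B$.

**Assumption 2 (Moments).** There is a nonrandom set $\mathcal F$ of admissible moment vectors such that $P(\hat\eta\in\mathcal F)\to1$,
$$\log|\mathcal F|\le B\sqrt n,\qquad\text{and}\qquad \max_{\eta'\in\mathcal F}\|\eta'-\eta\|_n\le\delta=\bar o(n^{-1/4}).$$
The set may depend on the true law and need not be known.

**Assumption 3 (Consistency).** For some $\rho=\bar o(1)$, with probability tending to one,
$$\frac1n\sum_{i,j\in S_2}|\hat W_{ij}-W_{ij}|^2\le\rho^2 .$$

**Proposition 1 (Efficiency).** *Let Assumptions 1–3 hold and let $\kappa=\bar o(1)$. Let $\hat W$ be a coded fit, or a tempered fit with $\lambda=\bar o(n^{-1/4})$. Then*
$$\sqrt n(\hat\theta-\tilde\theta)\to_p0\qquad\text{and}\qquad \sqrt{n/\hat V}\,(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,1).$$

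Proof: See Appendix B.

For constant $B$, the error $\rho$ may vanish arbitrarily slowly. The next result gives primitive conditions for Assumption 3.

**Proposition 2 (Learnable Interference).** *Let Assumptions 1 and 2 hold and let $\kappa=\bar o(1)$. Let $\mathcal W$ be a known finite set of admissible arrays containing some $A^*$ with $\|A^*-W\|_n=\bar o(1)$. Put $H=1+\log|\mathcal W|$.*

*(a) Suppose all members of $\mathcal W$ vanish off a known directed graph with in- and out-degrees at most $D$, where $\min(D,\log n)\le B$. A coded least squares fit satisfies Assumption 3 if*
$$D\{H/(\kappa n)+\delta^2\}=\bar o(1).$$

*(b) Without any such graph, the tempered fit satisfies Assumption 3 if*
$$\delta+\sqrt{H/n}+H/(\lambda n)=\bar o(\kappa).$$

Proof: See Appendix C.

The graph in (a) restricts the candidates. The true $W$ need not vanish off it. For constant $B$, the two parts give the following thresholds.

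- If $D$ is bounded and $H=o(n)$, part (a) applies with any $\kappa\to0$ satisfying $\kappa\ge\sqrt{H/n}$.
- If $\omega=H/n^{3/4}\to0$, part (b) applies with $\lambda=\omega^{1/3}n^{-1/4}$ and any $\kappa\to0$ satisfying $\kappa\ge\max(\omega^{1/3},n^{-1/9})$.

### 4.4 Sharpness

**Proposition 3 (Lower Bounds).** *Fix $c\in(0,1)$. For each of (a) and (b) below, there are families of laws, indexed by infinitely many $n$, with the following properties. Assumption 1 holds with $q=1$ and $B=8$, the treatments are independent fair signs, and $V\to1$. No estimator satisfies $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,1)$ along every sequence of these laws. In addition:*

*(a) Assumption 2 holds, and $W$ belongs to a known set $\mathcal W$ with $D=1$ and $\log|\mathcal W|\le cn$.*

*(b) Assumption 3 holds for $\hat W=0$, and Assumption 2 holds except that $\delta=cn^{-1/4}$.*

Proof: See Appendix D.

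### 4.5 Scope Conditions

The example in Section 3.1 shows why Assumption 2 limits complexity as well as error. A fit that attains the rate can be made to satisfy the limit by rounding it to a net, provided the moment class has an $\bar o(n^{-1/4})$-net of log-cardinality at most $B\sqrt n$.

The expected spillover is part of $\mu_i$, so it remains subject to Assumption 2. What is freed from a rate is the response to other units' realized treatments. Because $B$ may grow, the variance attributable to that response may diverge slowly, a case Ratkovic excludes.

Two of our conditions are stronger than his. We assume independence where he assumes uncorrelated errors, and boundedness where he assumes fourth moments. Our estimator also differs from his.

If $\mathbf X$ is random and the assumptions hold uniformly on a set of probability tending to one, then $\hat\theta-\tilde\theta=o_p(n^{-1/2})$ unconditionally. The estimate then shares the oracle's limit around the population effect. The standard error based on $\hat V$ refers to the effect conditional on $\mathbf X$.

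## 5 Application to Kernel Interference

Ratkovic's proximity weights for a variable $z$ and bandwidth $h>0$, normalized over the other units, are
$$P_{ij}(z,h)=\frac{\exp\{-(z_i-z_j)^2/h\}}{\sum_{k\ne i}\exp\{-(z_i-z_k)^2/h\}},\qquad P_{ii}=0 .$$
Take a dictionary of $p$ covariate transformations in $[-1,1]^n$. A *term* is a dictionary vector, or $P(z,h)z'$ for dictionary vectors $z,z'$. Consider
$$y_i=f_i+\tau_it_i+(Wt)_i+e_i,\qquad Et_i=\pi_i,\qquad \operatorname{Var}(t_i)=g_i^2+\sigma_0^2,$$
with the $\xi_i$ as in (1). Each of $f,\tau,\pi,g$ is a linear combination of at most $s$ terms. The absolute coefficient sums, $|t_i|$, $|e_i|$, $1/\sigma_0$ and $1/V$ are bounded by a known constant. The terms, coefficients and bandwidths are unknown.

**Corollary 1.** *Fix $\gamma\in(0,1/2)$ and suppose $s\log(pn)\le n^{1/2-\gamma}$. In each case below, there are fits for which the conclusions of Proposition 1 hold.*

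*(i) $W$ is a combination of at most $s$ matrices $P(z,h)$, with $z$ in the dictionary and the same bound on the absolute coefficient sum.*

*(ii) The treatments are identically distributed, and the units form at most $n^{1-\gamma}$ known groups. For $i$ in group $u$, $W_{ij}=\beta P_{ij}(z_u,h_u)$. Here $\beta$ obeys the same bound, each $h_u$ is arbitrary, and each $z_u$ is one of a fixed number of known variables.*

Proof: See Appendix E.

Neither part assumes an estimation rate or a representation of fixed dimension. In (ii), the number of unknown bandwidths can be nearly $n$, with only about $n^\gamma$ observations for each.

## 6 Conclusion

Under additive interference and our conditions on the moments, a consistent coded fit of the spillover weights is enough for efficiency. For candidates on a known bounded-degree graph, the complexity threshold is of order $n$. Without such a graph we reach $o(n^{3/4})$, and we have not settled the range between $n^{3/4}$ and $n$. Our guarantees are asymptotic, and the explicit learners search finite sets that may be very large. Computation and finite-sample performance remain to be studied.

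## A What Training Reveals about the Inference Split

### A.1 Preliminaries

We use Bernstein's inequality and two other standard facts.

- *Schur's test.* A matrix whose absolute row and column sums are at most $b$ has operator norm at most $b$.
- *Bounded differences.* If changing the $j$th of several independent arguments changes $F$ by at most $c_j$, then $Ee^{u(F-EF)}\le\exp(u^2\sum_jc_j^2/8)$ for all real $u$.

Write $y_k=\mu_k+\sum_j\psi_{kj}(\xi_j)$, where $\psi_{kk}=\tau_kv_k+e_k$ and $\psi_{kj}=W_{kj}^\top w_j$ for $j\ne k$. The matrix $(\|\psi_{kj}\|_\infty)$ has row and column sums at most $5B^2$. Put $\epsilon_j=m_j-\hat m_j$, so that $\hat w_j=w_j+\epsilon_j$.

Let $\mathcal H$ be generated by the split, $(\xi_j)_{j\in S_0}$, the choices $(k(a),l(a))$, and any random seeds used by the treatment fit or the coded learner. Given $\mathcal H$, the remaining $\xi_j$ are independent with their original laws. Let $\mathcal T$ be generated by $\mathcal H$ together with the coins for a coded fit, or together with $\hat W$ for a tempered fit. In either case $\hat W$ is $\mathcal T$-measurable.

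### A.2 Statements

Both lemmas establish the inequality
$$\Big|E\Big[\prod_{i\in I}g_i(\xi_i)\,\Big|\,\mathcal T\Big]\Big|\le\prod_{i\in I}\big(|Eg_i|+\zeta_i\big),\qquad I\subseteq S_2,\quad |g_i|\le1. \tag{3}$$
The functions $g_i$ may depend on $\mathcal H$, and $Eg_i$ is computed given $\mathcal H$.

**Lemma 1 (Coded Sample).** *Under Assumption 1, (3) holds for every $I$, with $\mathcal H$-measurable $\zeta_i\in[0,1/3]$ satisfying $\|\zeta\|_n\le\|\epsilon\|_n$. In particular, if $\hat m=m$, the coins are independent of $(\xi_i)_{i\in S_2}$ given $\mathcal H$.*

**Lemma 2 (Tempered Draw).** *Under Assumption 1, if $\lambda=\bar o(1)$ and $n$ is large, (3) holds for $|I|\le4$ with $\zeta_i=C\lambda$.*

### A.3 Proof of Lemma 1

Condition on $\mathcal H$, and let $\mathcal A\subseteq S_1$ index the coins. The mean in (2) is $u_aY_a$, where
$$u_a=\frac{\hat w_{a,l(a)}}{2B},\qquad Y_a=\frac{2B\,y_{k(a)}}M=c_a+\sum_{j\notin S_0}h_{aj}(\xi_j).$$
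Here $u_a$ depends only on $\xi_a$, and $|u_a|\le1$. Put $\Gamma_{aj}=\|h_{aj}\|_\infty$ and $b_a=|Eu_a|$, both zero when $a\notin\mathcal A$. The choice of $M$ and the limit on repeated partners give
$$|c_a|+\sum_j\Gamma_{aj}\le\frac1{16},\qquad \sum_a\Gamma_{aj}\le\frac1{16}.$$
In particular, (2) defines valid probabilities.

Define $\zeta=\sum_{r\ge1}(4\Gamma^\top)^rb$, so that
$$\zeta_i=4\sum_a\Gamma_{ai}(b_a+\zeta_a). \tag{4}$$
The matrix $4\Gamma^\top$ has norm at most $1/4$ on both $\ell_2$ and $\ell_\infty$. Since $b_a\le\min(1,|\epsilon_a|)$, the stated bounds on $\zeta$ follow.

Fix signs $z$. For $S\subseteq\mathcal A$, put
$$P_S=\prod_{a\in S}(1+z_au_aY_a).$$
We claim that, for every $I\subseteq S_1\cup S_2$ disjoint from $S$ and all $|g_i|\le1$,
$$\Big|E\Big[P_S\prod_{i\in I}g_i(\xi_i)\Big]\Big|\le E[P_S]\prod_{i\in I}(|Eg_i|+\zeta_i). \tag{5}$$
We prove (5) by induction on $|S|+|I|$, simultaneously for all systems obtained by setting some of the $h_{aj}$ to zero. The quantities $\Gamma$ and $\zeta$ stay fixed throughout. The case $I=\varnothing$ is immediate.

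Otherwise, pick $i\in I$ and put
$$G=\prod_{j\in I\setminus i}g_j,\qquad \Pi=\prod_{j\in I\setminus i}(|Eg_j|+\zeta_j).$$
Write $g_i=Eg_i+g_i^0$, and note that $E|g_i^0|\le1$. By induction, the constant part contributes at most $|Eg_i|\,\Pi\,EP_S$.

For the centered part, let a prime denote the system with every $h_{ai}$ set to zero. Then
$$P_S=\sum_{J\subseteq S}P'_{S\setminus J}\prod_{a\in J}z_au_ah_{ai}(\xi_i).$$
Because $i\notin S$, the variable $\xi_i$ enters only through the displayed factors $h_{ai}$. Multiply by $g_i^0G$ and integrate over $\xi_i$. The term $J=\varnothing$ vanishes, so
$$|E[P_Sg_i^0G]|\le\sum_{J\ne\varnothing}\Big(\prod_{a\in J}\Gamma_{ai}\Big)\Big|E\Big[P'_{S\setminus J}\,G\prod_{a\in J}u_a\Big]\Big|.$$
The sets $S\setminus J$ and $(I\setminus i)\cup J$ are disjoint and have total size $|S|+|I|-1$. By induction, the last expectation is at most
$$E[P'_{S\setminus J}]\;\Pi\prod_{a\in J}(b_a+\zeta_a)$$
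in absolute value.

Every factor of $P_S$ is at least $1/2$. Hence, pointwise,
$$P'_{S\setminus J}\le2^{|J|}P_S\prod_a(1+2\Gamma_{ai})\le2^{|J|}e^{1/8}P_S.$$
Summing over $J$ and using (4),
$$\frac{|E[P_Sg_i^0G]|}{EP_S}\le \Pi\, e^{1/8}\Big[\prod_a\{1+2\Gamma_{ai}(b_a+\zeta_a)\}-1\Big]\le\Pi\, e^{1/8}(e^{\zeta_i/2}-1)\le\Pi\,\zeta_i .$$
The last step uses $\zeta_i\le1/3$. This proves (5).

Since $P(Z=z\mid\xi)=2^{-|\mathcal A|}P_{\mathcal A}$, Bayes' rule turns (5) with $S=\mathcal A$ into (3). If $\hat m=m$, then $\zeta=0$, so every nonempty product of centered functions has conditional mean zero. Expanding an arbitrary product gives $E[\prod_i g_i\mid\mathcal T]=\prod_i Eg_i$, which is the claimed independence. ∎

### A.4 Proof of Lemma 2

Fix $I\subseteq S_2$ with $1\le|I|\le4$. Condition on $\mathcal H$ and on all $\xi_j$ with $j\notin I$. The term $\sum_ky_k^2$ in $L(A)$ does not involve $A$. The probability of drawing $A$ therefore has the form
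$$p(A)\propto c(A)\exp\Big\{\sum_{i\in I}x_i(A)\Big\},\qquad x_i(A)=2\lambda\sum_k\psi_{ki}(\xi_i)\sum_{a\in S_1}A_{ka}^\top\hat w_a,$$
where $c(A)$ is fixed by the conditioning. We have $|x_i(A)|\le\ell:=C\lambda$, and $\ell\le1$ for large $n$.

For $u\in[0,1]^I$, let $p_u$ be the distribution obtained by replacing $x_i$ with $u_ix_i$. A first derivative of $\log p_u(A)$ is $x_i(A)$ minus its $p_u$-mean. A higher mixed derivative is minus a joint cumulant of the $x_i$. Thus, for an absolute constant $K$, the mixed derivative in all coordinates of $I$ satisfies
$$|\partial_Ip_u(A)|\le K\ell^{|I|}p_u(A)\le Ke^{8\ell}\ell^{|I|}p(A).$$

The integral of $\partial_Ip_u(A)$ over the cube is an alternating sum over its corners. At every corner except $u=\mathbf 1$, the value does not involve some $\xi_i$ with $i\in I$. For $g_i^0=g_i-Eg_i$ it follows that
$$\Big|E\Big[p(A)\prod_{i\in I}g_i^0\Big]\Big|=\Big|E\Big[\prod_{i\in I}g_i^0\int\partial_Ip_u(A)\,du\Big]\Big|\le(C\lambda)^{|I|}Ep(A).$$
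Average over the other $\xi_j$ and divide by $P(\hat W=A\mid\mathcal H)$. Expanding $\prod_i(Eg_i+g_i^0)$ gives (3). ∎

## B Proof of Efficiency

Call a random quantity *negligible* if it is $O_p(a_n)$ for some $a_n=\bar o(\sqrt n)$. Let $\Delta=W-\hat W$. For $i\in S_2$, define
$$d_i=\mu_i-\hat\mu_i-\tau_i\epsilon_{i1}-\sum_{j\in S_2}W_{ij}^\top\epsilon_j,\qquad U_i=\sum_{j\notin S_2}W_{ij}^\top w_j .$$
Substituting (1) into the definition of $\hat e_i$ gives
$$\hat e_i=e_i+d_i+(\tau_i-\hat\tau_i)\hat v_i+U_i+\sum_{j\in S_2}\Delta_{ij}^\top\hat w_j. \tag{6}$$
Therefore
$$n_2\hat\theta-\sum_{i\in S_2}(\tau_i+\alpha_ie_i)=G(\hat\eta)+\sum_{i\in S_2}\alpha_iU_i+R,$$
where
$$G(\hat\eta)=\sum_{i\in S_2}\big\{(\hat\alpha_i-\alpha_i)(e_i+U_i)+\hat\alpha_id_i+(\tau_i-\hat\tau_i)(\hat\alpha_i\hat v_i-1)\big\},$$
$$R=\sum_{i,j\in S_2}\hat\alpha_i\Delta_{ij}^\top\hat w_j .$$
We show that each of the three terms is negligible.

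**The moment errors.** Condition on the split and fix $\eta'\in\mathcal F$. Use primes for quantities computed at $\eta'$, and put $\gamma_i=|\eta_i'-\eta_i|$. Then $|\alpha_i'-\alpha_i|\le C\gamma_i$, and Schur's test gives $\|d'\|_n\le C\delta$.

The difference $\alpha_i'-\alpha_i$ is affine in $v_i$, and $U_i$ is centered and independent of $\xi_i$. So the first summand of $G(\eta')$ has mean zero. Also
$$|E\alpha_i'|+|E\alpha_i'v_i'-1|\le C\gamma_i.$$
Cauchy–Schwarz now gives $|EG(\eta')|\le Cn\delta^2$.

Changing $\xi_j$ changes $G(\eta')$ by at most $C(\gamma_j+|d_j'|)$ if $j\in S_2$, and by at most $C\sum_i\gamma_i|W_{ij}|$ otherwise. The squares of these bounds sum to at most $Cn\delta^2$. Bounded differences and a union bound give
$$\max_{\eta'\in\mathcal F}|G(\eta')|=O_p\Big(Cn\delta^2+C\delta\sqrt{n(1+\log|\mathcal F|)}\Big).$$
This is negligible by Assumption 2. Hence so is $G(\hat\eta)$.

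**Spillovers from the training units.** Given the split, the variables $\alpha_iW_{ij}^\top w_j$ with $i\in S_2$ and $j\notin S_2$ are centered and uncorrelated. Thus $\sum_{S_2}\alpha_iU_i$ has variance at most $C(n-n_2)=O_p(C\kappa n)$, and it is negligible.

**The spillover errors.** Work on the $\mathcal T$-measurable event where $\|\epsilon\|_n\le\delta$ and the bound in Assumption 3 holds. Its probability tends to one. For $i,j\in S_2$, put
$$r_i=|\epsilon_i|+\zeta_i,\qquad \bar\Delta_{ij}=|\Delta_{ij}|+|\Delta_{ji}|.$$
The matrix $\bar\Delta$ has zero diagonal and operator norm at most $4B$. Setting $\lambda=0$ for a coded fit, Lemmas 1 and 2 give
$$|r|^2\le Cn(\delta^2+\lambda^2)=\bar o(\sqrt n).$$

Expand $R^2$ over two ordered pairs of distinct indices, and apply (3) coordinate by coordinate. The factors $\hat\alpha_i$ and $\hat w_i$ are bounded by $C$, and their means given $\mathcal H$ are at most $C|\epsilon_i|$ in norm. An index that appears once therefore contributes at most $Cr_i$. An index that appears twice contributes at most $C$. The two pairs share zero, one or two indices, so
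$$E(R^2\mid\mathcal T)\le C\Big\{(r^\top\bar\Delta r)^2+|\bar\Delta r|^2+\sum_{i,j}\bar\Delta_{ij}^2\Big\}\le C\big(|r|^4+|r|^2+n\rho^2\big)=\bar o(n).$$
Hence $R$ is negligible.

**The limit law.** Given the data and $n_2$, the set $S_2$ is a simple random sample. The average of $\tau_i+\alpha_ie_i$ over $S_2$ thus differs from $\tilde\theta$ by $O_p(C\sqrt{\kappa/n})$. Since $n_2/n\to_p1$, we conclude that $n(\hat\theta-\tilde\theta)$ is negligible.

The $\alpha_ie_i$ are independent, centered and bounded by $C=n^{o(1)}$, and $V\ge1/B$. Lindeberg's theorem gives $\sqrt{n/V}(\tilde\theta-\theta)\rightsquigarrow\mathcal N(0,1)$.

**The standard error.** Another application of (3) gives
$$E\Big[\sum_{i\in S_2}\Big(\sum_{j\in S_2}\Delta_{ij}^\top\hat w_j\Big)^2\,\Big|\,\mathcal T\Big]\le C(n\rho^2+|r|^2).$$
Also $E\sum_{S_2}U_i^2\le C\kappa n$. By (6),
$$\frac1{n_2}\sum_{i\in S_2}(\hat\alpha_i\hat e_i-\alpha_ie_i)^2=O_p\{C(\delta^2+\kappa+\rho^2+\lambda^2)\}.$$
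Finally, $n_2^{-1}\sum_{S_2}\alpha_i^2e_i^2=V+O_p(Cn^{-1/2})$. So $\hat V/V\to_p1$, and Slutsky's theorem completes the proof of Proposition 1. ∎

## C Proof of Consistency

### C.1 Least Squares over a Finite Set

The following is a standard oracle inequality. We include its proof because our noise is dependent.

**Lemma 3.** *Let $\omega_a$ be independent design variables. For a family of functions $g=(g_a)$, put $\|g\|_\omega^2=\sum_ag_a(\omega_a)^2$ and $\|g\|_*^2=E\|g\|_\omega^2$. We observe $g_a^*(\omega_a)+\varepsilon_a$. Suppose that, outside a set of designs of probability $\pi_0$,*
$$E(e^{b^\top\varepsilon}\mid\omega)\le e^{C|b|^2}\quad\text{for all }b.$$
*Let $\hat g$ be the least squares fit over a set $\mathcal G$ with $\log|\mathcal G|\le H$. Suppose $g^*$ and all members of $\mathcal G$ are bounded by $C$. Then, with probability at least $1-3e^{-x}-\pi_0$,*
$$\|\hat g-g^*\|_*^2\le9\min_{g\in\mathcal G}\|g-g^*\|_*^2+C(H+x).$$

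*Proof.* Let $g^\circ$ attain the minimum. By the definition of $\hat g$,
$$\|\hat g-g^*\|_\omega^2\le\|g^\circ-g^*\|_\omega^2+2\langle\varepsilon,\hat g-g^\circ\rangle.$$
By a union bound, the last term is at most $C\sqrt{H+x}\,\|\hat g-g^\circ\|_\omega$, except with probability $e^{-x}+\pi_0$. Rearranging,
$$\|\hat g-g^*\|_\omega^2\le3\|g^\circ-g^*\|_\omega^2+C(H+x).$$
Except with probability $2e^{-x}$, Bernstein's inequality gives
$$\big|\,\|g-g^*\|_\omega^2-\|g-g^*\|_*^2\,\big|\le\tfrac12\|g-g^*\|_*^2+C(H+x)\quad\text{for all }g\in\mathcal G.$$
Combine the two bounds. ∎

In the next two subsections, condition on $S_0$, its $\xi_j$ and the treatment fit. We may assume $\|\epsilon\|_n\le\delta$ and $\|\hat\Sigma-\Sigma\|_n\le\delta$. Let $\mu_k'$ be the conditional mean of $y_k$, so $|\mu_k'|\le C$. The indicators $\chi_a=\mathbf 1\{a\in S_1\}$, for $a\notin S_0$, are independent with mean $\kappa'=\kappa/(1-\kappa)$.

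### C.2 Proof of Proposition 2(a)

Let $N_a$ list the units $k\ne a$ for which $(k,a)$ is in the known graph. Pad the list with blanks to length $D$. Each $a\in S_1$ independently picks a uniform entry and a uniform coordinate. A blank produces no coin.

The probability that some unit is picked at least $r$ times is at most $n\binom DrD^{-r}\le n/r!$. Since $\min(D,\log n)\le B$, the limit on repeated partners holds with probability tending to one. If it fails, draw no coins and set $\hat W=0$.

Otherwise, regress $MZ_a$ on $g_a^A=(\hat\Sigma_aA_{k(a)a})_{l(a)}$ by least squares over $A\in\mathcal W$. Let $\omega_a$ consist of $\chi_a$ and the two picks, and set the response and the functions to zero when there is no coin. The true regression function is
$$g_a^*=(\Sigma_aW_{k(a)a}+\mu'_{k(a)}\epsilon_a)_{l(a)}.$$

The noise condition of Lemma 3 holds. Given the data, the coins are independent and bounded. Their weighted conditional mean $\sum_ab_ay_{k(a)}\hat w_{a,l(a)}$ has bounded differences whose squares sum to at most $C|b|^2$, by Schur's test.

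Moreover,
$$\|g^A-g^*\|_*^2=\frac{\kappa'}{Dq}\sum_{a\notin S_0}\sum_{k\in N_a}\big|\hat\Sigma_a(A_{ka}-W_{ka})+(\hat\Sigma_a-\Sigma_a)W_{ka}-\mu_k'\epsilon_a\big|^2.$$
The last two terms inside the norm have total squared size at most $CDn\delta^2$. Off the graph, $\hat W=A^*=0$. Lemma 3 and $\hat\Sigma_a\succeq I/B$ therefore give
$$\frac1n\sum_k\sum_{a\notin S_0}|\hat W_{ka}-W_{ka}|^2=O_p\Big(C\Big\{\|A^*-W\|_n^2+D\delta^2+\frac{DH}{\kappa n}\Big\}\Big).$$
The right side is $O_p(a_n)$ with $a_n=\bar o(1)$. Assumption 3 holds with $\rho=a_n^{1/4}$. ∎

### C.3 Proof of Proposition 2(b)

The residuals in $L(A)$ are bounded by $C$. Changing one pair $(\xi_a,\chi_a)$ changes the residual vector by at most $C$ in $\ell_1$. Bounded differences and a union bound give
$$\max_{A\in\mathcal W}|L(A)-EL(A)|=O_p(C\sqrt{nH}).$$

Given $\chi$, the $k$th residual has mean $\mu_k'-\sum_a\chi_aA_{ka}^\top\epsilon_a$. Its variance is
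$$\sum_{a\notin S_0}(W_{ka}-\chi_aA_{ka})^\top\Sigma_a(W_{ka}-\chi_aA_{ka})$$
plus an own-unit term that does not involve $A$. Hence
$$EL(A)=c_0+\kappa'Q(A)+O(Cn\delta),\qquad Q(A)=\sum_k\sum_{a\notin S_0}(W_{ka}-A_{ka})^\top\Sigma_a(W_{ka}-A_{ka}),$$
where $c_0$ does not depend on $A$.

The tempered draw satisfies $L(\hat W)\le L(A^*)+(H+x)/\lambda$, except with probability $e^{-x}$. Therefore
$$\frac{Q(\hat W)}n=O_p\Big(C\|A^*-W\|_n^2+\frac C\kappa\Big\{\delta+\sqrt{\frac Hn}+\frac H{\lambda n}\Big\}\Big).$$
Since $\Sigma_a\succeq I/B$, Assumption 3 follows as in part (a). ∎

## D Proof of the Lower Bounds

In each part of Proposition 3 we construct two mixtures. The mixture $Q_0$ is over laws with $\theta=0$, and $Q_1$ is over laws with $\theta=h/\sqrt n$.

Suppose an estimator had the stated limit along every sequence. The convergence would then be uniform over the family. So $\sqrt n\hat\theta$ would tend to $\mathcal N(0,1)$ under $Q_0$ and to $\mathcal N(h,1)$ under $Q_1$.

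For any finite partition of the line into intervals $J$, Cauchy–Schwarz bounds the Hellinger affinity:
$$\int\sqrt{dQ_0\,dQ_1}\le\sum_J\sqrt{Q_0(\sqrt n\hat\theta\in J)\,Q_1(\sqrt n\hat\theta\in J)}.$$
Taking limits and then refining the partition gives
$$\limsup_n\int\sqrt{dQ_0\,dQ_1}\le e^{-h^2/8}. \tag{7}$$
Both constructions violate (7).

**Part (a).** Let $\theta\in\{0,n^{-1/2}\}$, so $h=1$. Let $(t_i,r_i)$ be independent pairs of signs, with $t_i$ fair and $E(r_i\mid t_i)=\theta t_i$. For $N=\lfloor cn\rfloor$ and unknown signs $s_i$, put
$$y_i=r_i+s_it_{i+1}\mathbf 1\{i\le N\}.$$
This is model (1) with $\mu_i=0$, $\tau_i=\theta$, $e_i=r_i-\theta t_i$ and $V=1-\theta^2$. There are $2^N$ possible arrays, and $D=1$. The constant fit $\hat\eta_i=(0,0,0,1)$ satisfies Assumption 2.

Mix over independent fair $s_i$. The pairs $(t_i,y_i)$ are then independent. For $i\le N$, the outcome is $2r_i$ or $0$ according to an independent fair coin. The affinity for one fully observed pair $(t_i,r_i)$ is
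$$a=\tfrac12\Big(\sqrt{1+n^{-1/2}}+\sqrt{1-n^{-1/2}}\Big)=1-\frac1{8n}+O(n^{-2}).$$
The total affinity is
$$a^{n-N}\Big(\frac{1+a}2\Big)^N\to e^{-(1-c/2)/8}>e^{-1/8}.$$

**Part (b).** This construction uses the collinearity between group means and group effects familiar from linear-in-means models (Manski, 1993; Hayes and Levin, 2024). Fix an integer $L$, and take $k$ blocks of size $b=Lk$, so that $n=Lk^2$. In block $u$, let
$$y_i=\nu_u+\beta\bar t_u+e_i.$$
Here $\bar t_u$ is the block's mean treatment, the $e_i$ are independent fair signs, $|\nu_u|\le2\pi$, and $\beta\in\{0,1\}$. Then $\theta=\beta/b$, so $h=L^{-1/2}$. Also $V=1$ and $\|W\|_n^2\le1/b$, so $\hat W=0$ is consistent.

Use the known treatment moments and $\hat\tau=0$. For $\hat\mu$, round the block means of $y$ to $b^{-1/2}\mathbb Z$ and clip them to $[-B,B]$. Before rounding, the errors are independent, with variance at most $2/b$ and fourth moment $O(b^{-2})$. With probability tending to one, the rounded means are therefore within root mean square distance $2b^{-1/2}$ of $\nu$.

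A volume comparison bounds the number of such grid points by $(2.5\sqrt{2\pi e})^k\le e^{3\sqrt n}$. The complexity bound in Assumption 2 thus holds, with $\delta=3b^{-1/2}=3(Ln)^{-1/4}$. Choose $L\ge(3/c)^4$.

Now draw the $\nu_u$ independently from the density
$$f(x)=\frac{\cos^2(x/4)}{2\pi},\qquad |x|\le2\pi.$$
Since $\int\{(\sqrt f)'\}^2=1/16$, the affinity between $f$ and its shift by $x$ is at least $1-x^2/32$. Under both mixtures, the data are the same function of $t$, $e$ and $(\nu_u+\beta\bar t_u)_u$. Affinity cannot decrease under a measurable map, and $E\bar t_u^2=1/b$. The total affinity is therefore at least
$$\Big(1-\frac1{32b}\Big)^k\to e^{-h^2/32}>e^{-h^2/8}.\qquad∎$$

## E Proof for Kernel Interference

We first record two properties of the weights, each valid for all bandwidths.

*Decay.* Order the units by $z$, breaking ties arbitrarily. If $j$ is $d$ positions from $i$, then at least $d$ other units are at least as close to $i$ as $j$ is. Hence $P_{ij}(z,h)\le1/d$. Column sums are at most $2(1+\log n)$, even if $h$ varies by row. Within a row, the squared weights beyond $r$ positions sum to at most $2/r$.

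*Covering.* Let $F_{ir}(h)$ be the total weight that $i$ gives its $r$ nearest units. This is nonincreasing in $h$. Divide the range of $\sum_{i,r}F_{ir}(h)\in[0,n^2]$ into intervals of length $1/n$. By monotonicity, two bandwidths falling in the same interval satisfy
$$\sum_{i,r}|F_{ir}(h)-F_{ir}(h')|\le1/n.$$
Their matrices differ by at most $2/n$ in entrywise $\ell_1$ norm. So, for each $z$, $n^3+1$ bandwidths cover all $h>0$.

Take $q=1$, $\kappa=n^{-\gamma/2}$, and $B$ a sufficiently large multiple of $\log n$. The decay bound gives Assumption 1 in both parts of Corollary 1.

**Moments.** We have $\mu=f+\tau\circ\pi+W\pi$, where $\circ$ is the entrywise product. In part (ii), $W\pi=\beta\pi_1\mathbf 1$, whatever the group bandwidths and proximity variables. The four raw moments are
$$Et_i=\pi_i,\quad Et_i^2=\pi_i^2+\sigma_i^2,\quad Ey_i=\mu_i,\quad Ey_it_i=\mu_i\pi_i+\tau_i\sigma_i^2.$$
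Use the covering bandwidths, and round the coefficients and $\sigma_0$ toward zero on a grid of width $1/(sn)$. In both parts, each raw moment vector is then within $C/n$, uniformly, of a known finite set of log-cardinality at most $Cs\log(pn)$.

Fit each vector by least squares on $S_0$. Bounded differences gives the noise condition of Lemma 3. Apply that lemma with $\omega_a=\mathbf 1\{a\in S_0\}$ and $x=\log n$. Solve for $\hat\eta$, clipping to the admissible ranges. This is a $C$-Lipschitz operation, and $(\hat m,\hat\Sigma)$ uses only the first two fits. With probability tending to one,
$$\|\hat\eta-\eta\|_n^2\le\frac{Cs\log(pn)}{\kappa n}\le Cn^{-1/2-\gamma/2}=:\delta^2.$$
The fit takes at most $\exp\{Cs\log(pn)\}$ values, which is at most $e^{\sqrt n}$ for large $n$. Let $\mathcal F$ consist of the values within $\delta$ of $\eta$. Then Assumption 2 holds.

**Weights in part (i).** The same grids give an admissible set $\mathcal W$ with $H\le Cn^{1/2-\gamma}$ and approximation error at most $C/n$. Take $\lambda=n^{-1/3}$. Then
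$$\delta+\sqrt{H/n}+H/(\lambda n)\le C(n^{-1/4}+n^{-1/6-\gamma})=\bar o(\kappa),$$
so Proposition 2(b) applies.

**Weights in part (ii).** Put $r=\lceil n^{\gamma/4}\rceil$. Join two units if they are within $r$ positions on some candidate proximity variable, so that $D\le Cr$. Form $\mathcal W$ by choosing a variable and a covering bandwidth for each group, rounding $\beta$, and deleting entries off this graph. Then $H\le Cn^{1-\gamma}$, and the squared approximation error is at most $C/r$. Also
$$D\{H/(\kappa n)+\delta^2\}\le Cn^{-\gamma/4},$$
so Proposition 2(a) applies.

Proposition 1 now gives the conclusion in both cases. ∎
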